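# PAC Learning of Levelled Probabilistic Residual Automata without a Basis or a Rank Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Probabilistic Residual Finite Automaton (PRFA), the law of every hidden state can be obtained by conditioning on a prefix. The known PAC guarantee for PRFA needs a basis of individually frequent prefixes and linearly independent states. We remove both requirements for levelled automata, that is, time-inhomogeneous hidden Markov models. Suppose that each state is at prefix distance at least $\mu$ from the convex hull of the other states of its level, and that the prefixes identifying it have *total* probability at least $\theta$. From independent samples, our algorithm returns a probabilistic automaton with $\ell_1$ error $\epsilon$ and no more states than the target. Its running time is polynomial in the word length, the alphabet size, $1/\mu$, $1/\theta$ and $1/\epsilon$. Pairwise distance $\mu$ is enough, with an output of polynomial size, if the identified visits to each state outweigh the unidentified ones by $\theta$. If noisy parities are hard to learn, the first result extends neither to pairwise distance alone nor to arbitrary automata with cycles.

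## 1. Introduction

We study the problem of learning a Probabilistic Finite Automaton (PFA) in polynomial time from independent samples. Some assumption is needed, because a deterministic automaton of width two can generate noisy parities (Kearns et al., 1994). Two kinds of assumptions dominate the literature.

The first is determinism together with distinguishability: any two states must give noticeably different probabilities to some suffix. State merging then learns levelled automata (Ron et al., 1998) and automata with cycles (Clark & Thollard, 2004). It needs no basis, and it handles states that are reached only by exponentially many, exponentially rare prefixes. However, it relies on each prefix leading to a single state.

The second is a rank condition. Moment methods allow nondeterminism, but their bounds depend on the least singular value of a matrix of suffix probabilities (Mossel & Roch, 2005; Hsu et al., 2012). Results on overcomplete models establish such a condition on longer windows (Sharan et al., 2017). Observability, a rank condition on the emissions, gives quasi-polynomial time (Golowich et al., 2022). Conditioning assumptions can be weakened or dropped if the learner may sample continuations of prefixes of its choice (Kakade et al., 2023; Liu & Moitra, 2024), but independent samples do not provide such queries.

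PRFA (Esposito et al., 2002; Denis & Esposito, 2008) lie between deterministic and general automata, so they are the natural place to ask whether distinguishability survives nondeterminism. Glaude & Pietquin (2016) gave a PAC algorithm for PRFA that returns a true PFA, and so avoids negative probabilities. Their guarantee is of the second kind. It assumes that a residual basis is given, and it depends on a least singular value and on the rarest prefix of the basis. It is therefore exponential on some targets that state merging learns easily.

In this paper, we prove a guarantee of the first kind. Levelled PRFA are learnable in polynomial time when each state is distinguishable from the mixtures of the others and is identified with noticeable total probability. The states may be linearly dependent, and every identifying prefix may be exponentially rare. Classical pairwise distinguishability suffices when a majority of the visits to each state are identified, with a noticeable margin. Two reductions from noisy parity show where these results stop.

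Section 2 fixes notation. Section 3 defines our two conditions and the object that replaces a basis. Section 4 gives the algorithm and its analysis, and Section 5 gives the hardness results.

## 2. Background

### 2.1. Levelled Automata

A PFA over $\Sigma$ is *levelled of length $L$* if its states are partitioned into levels $Q_0,\dots,Q_L$ and every transition goes from one level to the next. The only state of $Q_0$ is initial and the only state of $Q_L$ is terminal. Let $A_o[q,q']$ be the probability of emitting $o$ and moving to $q'$ from $q$, and let $A_{o_1\cdots o_j}=A_{o_1}\cdots A_{o_j}$.

A run $q_0,\dots,q_L$ emits a word $x=x_1\cdots x_L$ with law $p$. We write $x_{i:j}$ for $x_i\cdots x_j$. For $q\in Q_h$, let $\pi(q)=\Pr(q_h=q)$, which we assume to be positive. Let $p_q$ be the law of the continuation from $q$.

For a distribution $f$ on words, $\bar f(v)$ is the probability that the word begins with $v$. The *prefix distance* between $f$ and $f'$ is $\max_v|\bar f(v)-\bar f'(v)|$ (see Balle et al., 2013). It is at least the $\ell_\infty$ distance used by Ron et al. (1998), so separation in prefix distance is the weaker assumption.

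A prefix $u\in\Sigma^h$ with $\bar p(u)>0$ has a *belief* and a *residual*,
$$b_u(q)=\Pr(q_h=q\mid x_{1:h}=u),\qquad p_u=\sum_{q\in Q_h}b_u(q)\,p_q .$$
A PFA is a PRFA if every $p_q$ equals some $p_u$. It is *reduced* if no $p_q$ is a mixture of the others.

### 2.2. Noisy Parities

For a secret $s\in\mathbb F_2^k$, a noisy parity sample is a pair $(z,\langle s,z\rangle+e)$. Here $z$ is uniform and the *noise bit* $e$ equals $1$ with probability $1/4$, independently of $z$. The *LPN assumption* states that no randomized polynomial-time algorithm recovers every $s$ from such samples with probability at least $1/2$ (see Kearns et al., 1994; Blum et al., 2003). Our positive results do not use it.

## 3. Distinguishable Residual Automata

We say that $u$ *identifies* $q$ if $b_u(q)=1$. Let $\iota(q)$ be the total probability of the prefixes that identify $q$.

**Definition.** Let $\mu,\theta\in(0,1]$. A level $Q_h$ satisfies

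- the *convex condition* **(C)** if, for every $q\in Q_h$, the law $p_q$ is at prefix distance at least $\mu$ from every mixture of the other states of $Q_h$, and $\iota(q)\ge\theta$;
- the *majority condition* **(M)** if its states are pairwise at prefix distance at least $\mu$, and $\iota(q)-(\pi(q)-\iota(q))\ge\theta$ for every $q\in Q_h$.

In both cases $\pi(q)\ge\iota(q)\ge\theta$, so $|Q_h|\le1/\theta$. Every reduced levelled PRFA satisfies (C) for some positive $\mu$ and $\theta$. Thus $\mu$ measures how far a PRFA is from being reducible, as distinguishability does for a deterministic automaton. A distinguishable deterministic automaton satisfies (M) with $\theta=\min_q\pi(q)$.

**Example.** Fix $s\in\mathbb F_2^k$ with $s_1=1$. Level $i\in\{1,\dots,k\}$ has four states $(b,c)$, where $b=s_1z_1+\dots+s_iz_i$ and $c$ is a fresh uniform mask. The transition into level $i$ emits the uniform bit $z_i$ and, with probability $1/2$, the new mask. With probability $1/(2k)$, a state instead emits a *probe* $(j,\,c+jb+e)$, where $j$ is a uniform bit and $e$ is a noise bit. Padding states then complete the word. A state of level $k$ that does not probe emits $b+e$.

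The probes $(0,c)$ and $(1,c+b)$ have total probability $3/(8k)$ from $(b,c)$, and at most $2/(8k)$ from any other state. Hence (C) holds with $\mu=1/(16k)$ and $\theta=\Omega(1/k)$. Yet each prefix identifying a state $(b,c)$ of level $i$ has probability at most $2^{-i}$. Moreover, the two residuals with an unannounced mask are at prefix distance at most $2^{-(k-i)}$. On the middle levels, the least singular value of the states is therefore exponentially small, and so is the distinguishability of the equivalent deterministic automaton.

We replace a basis of prefixes by a list of *events* on prefixes.

**Definition.** Let $\psi=(\psi_1,\dots,\psi_m)$ be functions from $\Sigma^h$ to $\{0,1\}$, with $\psi_1\equiv1$. For $V:Q_h\to\mathbb R$, put $R_hV=\mathbb E[\psi(x_{1:h})V(q_h)]\in\mathbb R^m$. The list is *$K$-spanning* if $\|V\|_\infty\le K\|R_hV\|_\infty$ for all $V$.

Such a list can be built from a rough predictor of the frequent suffixes. Let $S$ contain every nonempty $v$ such that $\bar p_q(v)\ge\mu$ for some $q\in Q_h$. Put $z_q=(\bar p_q(v))_{v\in S}$ and $z_u=(\bar p_u(v))_{v\in S}$. If two mixtures of states differ by at least $\mu$ on $v$, then $v\in S$. So the separation in (C) or (M) also holds for the vectors $z_q$ in $\ell_\infty$. Under (C), this gives
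$$\|z_u-z_q\|_\infty\ge\mu\,(1-b_u(q)).\tag{1}$$

**Proposition 1.** *Suppose that $Q_h$ satisfies (C) or (M). Let $F:\Sigma^h\to\mathbb R^S$, and call $u$ accurate if $\|F(u)-z_u\|_\infty\le\mu/32$. Suppose that the inaccurate prefixes have probability $\beta\le\theta/8$. Let $W$ be a set of prefixes containing, for each $q\in Q_h$, an accurate prefix $w_q$ that identifies $q$. Then the constant function and the functions*
$$\psi_w(u)=\mathbf 1\{\|F(u)-F(w)\|_\infty\le\mu/8\},\qquad w\in W,\tag{2}$$
*form a $4/\theta^2$-spanning list.*

*Proof.* Let $E[q,q']=\Pr(\psi_{w_q}(x_{1:h})=1,\ q_h=q')$. The entries of $EV$ are among those of $R_hV$. Every accurate prefix that identifies $q$ lies in the ball of $w_q$.

Assume (C). An accurate $u$ in the ball of $w_q$ has $\|z_u-z_q\|_\infty\le\mu/4$, so $b_u(q)\ge3/4$ by (1). Therefore
$$E[q,q]-\sum_{q'\ne q}E[q,q']=\mathbb E\big[\psi_{w_q}(u)(2b_u(q)-1)\big]\ge\frac{\theta-\beta}{2}-\beta\ge\frac\theta4 .$$
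At a state where $|V|$ is largest, we obtain $|(EV)(q)|\ge(\theta/4)\|V\|_\infty$.

Assume (M). The points $F(w_q)$ are more than $\mu/4$ apart, so their balls are disjoint and $\sum_{q'}E[q',q]\le\pi(q)$. Since $E[q,q]\ge\iota(q)-\beta$,
$$E[q,q]-\sum_{q'\ne q}E[q',q]\ge2\iota(q)-\pi(q)-2\beta\ge\frac\theta2 .$$
Hence $\|EV\|_1\ge(\theta/2)\|V\|_1$. As $|Q_h|\le1/\theta$, we get $\|EV\|_\infty\ge(\theta^2/2)\|V\|_\infty$. ∎

The balls may mix several states, and the learner need not know which centres are identifying. Most importantly, the spanning constant does not depend on the error of $F$ once that error is below a fixed threshold. This will keep errors from growing from one level to the next.

## 4. Learning PRFA

### 4.1. From Spanning Events to a Distribution

Consider any levelled PFA of length $H$ over an alphabet $\Gamma$. Suppose that we can evaluate $K$-spanning lists $\psi^1,\dots,\psi^{H-1}$, each of size at most $m$, with $K\ge1$. Put $\psi^0=\psi^H=(1)$. We show that the distribution can be learnt to any accuracy, with no assumption on the suffixes.

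A product of estimated transition operators can be unstable in this situation. We instead solve a convex program for each word. The use of convex programs at sampling time to control error growth is due to Liu & Moitra (2024). Golowich et al. (2025) use a program over all positions, together with an elliptical potential (Dani et al., 2008). Both learning algorithms query the target. Here, the optimality condition of the program supplies moments that can be estimated from ordinary samples.

For $1\le h\le H$, define
$$\Psi_h(x)=\Big(\psi^h(x_{1:h}),\ \big(\psi^{h-1}(x_{1:h-1})\,\mathbf 1\{x_h=o\}\big)_{o\in\Gamma}\Big).$$
Its dimension is at most $D=m(|\Gamma|+1)$. For a vector $y$ of this shape, $y[\bullet]$ denotes the first block and $y[o]$ the block of $o$. Let $\mathcal R_hV=\mathbb E[\Psi_h(x)V(q_h)]$, and let $\mathcal L_h$ be the image of $\mathcal R_h$. By the Markov property,
$$(\mathcal R_hV)[\bullet]=R_hV,\qquad(\mathcal R_hV)[o]=R_{h-1}A_oV.\tag{3}$$

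Let $P(v)$ be the probability that $x$ ends with $v$. For $v\in\Gamma^{H-h}$, put
$$y^*(v)=\mathbb E\big[\Psi_h(x)\,\mathbf 1\{x_{h+1:H}=v\}\big]=\mathcal R_h(A_v\mathbf 1)\in\mathcal L_h .$$
Then $y^*(v)[o]_1=P(ov)$. For $h\ge2$ we also have $y^*(v)[o]=y^*(ov)[\bullet]$.

**The hypothesis.** Let $\Lambda_1,\dots,\Lambda_H$ be positive definite matrices, and let $\zeta\in(0,1)$. They define a distribution $\omega$ that generates words from right to left. We write $\omega(v)$ for the probability of ending with $v$, so the empty word has weight $1$.

Suppose that $v=x_{k+1:H}$ has been generated, where $1\le k\le H$, and put $v_h=x_{h+1:H}$. Solve
$$J(v)=\min_{y_k,\dots,y_H}\ \sum_{h=k}^H\frac{y_h^\top\Lambda_h^{-1}y_h}{\omega(v_h)^2}\tag{4}$$
subject to
$$y_H[\bullet]_1=1,\qquad y_h[x_h]=y_{h-1}[\bullet]\quad(k<h\le H).$$
Normalize the positive part of $(y_k[o]_1)_{o\in\Gamma}$, or take the uniform law if that part is zero. Round the result to a strictly positive rational distribution $\omega(\cdot\mid v)$, within $\zeta$ in $\ell_1$. Set $\omega(ov)=\omega(o\mid v)\,\omega(v)$.

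The vectors $y^*(v_h)$ are feasible in (4), so the program has a unique minimizer. A feasible point for $ov$ restricts to one for $v$, so $J(ov)\ge J(v)$.

**The moments.** Given a threshold $B$, call $v$ *certified* if $J(v)\le B^2$. Call a full word $x$ certified if $x_{2:H}$ is. For a full word $x$, let $(y_h)$ be the minimizer for $x_{2:H}$, and put
$$a_h(x)=\mathbf 1\{x\text{ is not certified}\}\ \frac{\Lambda_h^{-1/2}y_h}{\omega(v_h)\sqrt{J(x_{2:H})}} .$$
Note that $\|a_h(x)\|_2\le1$. Draw $x$ from the target. Form $x'$ by keeping $x_{h+1:H}$ and redrawing the first $h$ symbols with $\omega$. Define
$$M_h=\mathbb E\big[\Psi_h(x)\,a_h(x')^\top\big]=\sum_{v\in\Gamma^{H-h}}y^*(v)\ \mathbb E_\omega[a_h\mid v_h=v]^\top .\tag{5}$$
The first expression can be estimated from samples. The second shows that the columns of $M_h$ lie in $\mathcal L_h$.

> **Algorithm 1**
>
> **Input:** samples, spanning lists, an accuracy $\epsilon$.
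>
> 1. Set $B=8H\sqrt D/\epsilon$. Choose $\zeta$ as in the proof below, and set $\Lambda_h=\zeta^2I$ for all $h$.
> 2. From fresh samples, compute estimates with $\|\hat M_h-M_h\|_F\le\zeta$ for all $h$.
> 3. If $\|\Lambda_h^{-1/2}\hat M_h\|_F>1$ for some $h$, add $\hat M_h\hat M_h^\top$ to $\Lambda_h$ and return to step 2. Otherwise output $\omega$.

**Proposition 2.** *With probability $1-\delta$, Algorithm 1 returns a distribution $\omega$ within $\epsilon$ of the target in $\ell_1$. Its numbers of samples, operations and evaluations of the lists are polynomial in $H,|\Gamma|,m,K,1/\epsilon$ and $\log(1/\delta)$. One can sample from $\omega$ and compute every $\omega(v)$ in polynomial time, without evaluating the lists.*

*Proof.* The entries averaged in (5) lie in $[-1,1]$. By Hoeffding's inequality, polynomially many samples make all estimates accurate during the rounds counted below. We work on this event.

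*Termination.* An update multiplies $\det\Lambda_h$ by at least $1+\|\Lambda_h^{-1/2}\hat M_h\|_F^2>2$. Since $\|\hat M_h\|_F\le2\sqrt D$, after $j$ updates of $\Lambda_h$ we have $2^j\le(1+4Dj/\zeta^2)^D$. Each matrix is thus updated at most $N=O(D\log(D/\zeta))$ times.

*Most generated words are certified.* Fix $x$ and its minimizer $(y_h)$. The vectors $y^*(v_h)$ satisfy the same affine constraints, so optimality gives
$$\sum_h\omega(v_h)^{-2}\,y_h^\top\Lambda_h^{-1}\big(y^*(v_h)-y_h\big)=0 .$$
Hence
$$\mathbf 1\{x\text{ is not certified}\}\sqrt{J(x_{2:H})}=\sum_h\frac{a_h(x)^\top\Lambda_h^{-1/2}y^*(v_h)}{\omega(v_h)} .$$
Average over $x\sim\omega$. The factors $\omega(v_h)$ cancel, and (5) yields
$$B\cdot\omega(\text{not certified})\le\sum_h\operatorname{tr}\big(\Lambda_h^{-1/2}M_h\big).$$
At termination $\|\Lambda_h^{-1/2}M_h\|_F\le2$, because $\Lambda_h\succeq\zeta^2I$. Each trace is then at most $2\sqrt D$, so
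$$\omega(\text{not certified})\le\epsilon/4.\tag{6}$$

*Certified suffixes give accurate predictions.* Let $\Pi$ be the orthogonal projection onto $\mathcal L_h^\perp$. Every update satisfies $\|\Pi\hat M_h\|_F\le\zeta$, so $\|\Pi\Lambda_h\Pi\|_2\le(1+N)\zeta^2$. Put $\tau=B\zeta\sqrt{1+N}$.

Let $v=x_{k+1:H}$ be certified, with minimizer $y_k,\dots,y_H$. Then $\|\Lambda_h^{-1/2}y_h\|_2\le B\,\omega(v_h)$, and so $\|\Pi y_h\|_2\le\tau\,\omega(v_h)$. There are therefore functions $V_h:Q_h\to\mathbb R$, depending on $v$, such that
$$\|y_h-\mathcal R_hV_h\|_\infty\le\tau\,\omega(v_h).$$
The constraints of (4), Equation (3) and the spanning property give
$$|V_H-1|\le\tau,\qquad\|V_{h-1}-A_{x_h}V_h\|_\infty\le2K\tau\,\omega(v_h)\quad(k<h\le H).$$
Now expand
$$V_k-A_v\mathbf 1=\sum_{h=k+1}^HA_{x_{k+1:h-1}}\big(V_{h-1}-A_{x_h}V_h\big)+A_v(V_H-1).$$
Let $P_k(w)$ be the probability that the target emits $w$ immediately after position $k$. The matrices $A_o$ are non-negative, so
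$$\begin{aligned}\sum_o\big|y_k[o]_1-P(ov)\big|&\le|\Gamma|\tau\,\omega(v)+\sum_{q\in Q_k}\pi(q)\,\big|(V_k-A_v\mathbf 1)(q)\big|\\&\le|\Gamma|\tau\,\omega(v)+\tau P(v)+2K\tau\sum_{h=k+1}^HP_k(x_{k+1:h-1})\,\omega(v_h).\end{aligned}$$
For fixed $h$, the product $P_k(x_{k+1:h-1})\,\omega(v_h)$ sums to $|\Gamma|$ over all $v$. The left-hand side thus sums to at most $4KH|\Gamma|\tau$ over the certified suffixes of length $H-k$. Taking the positive part and rescaling it to mass $P(v)$ at most doubles this error. Writing $P(o\mid v)=P(ov)/P(v)$, we obtain
$$\sum_{\substack{v\in\Gamma^{H-k}\\ \text{certified}}}P(v)\,\big\|\omega(\cdot\mid v)-P(\cdot\mid v)\big\|_1\le8KH|\Gamma|\tau+\zeta .\tag{7}$$

*Conclusion.* Generate a target word and a word of $\omega$ from right to left, using a maximal coupling while they agree. If they first disagree after an uncertified suffix, the word of $\omega$ is uncertified, by monotonicity of $J$. By (6) and (7), they differ with probability at most
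$$\epsilon/4+4KH^2|\Gamma|\tau+H\zeta .$$
Since $N$ is logarithmic in $1/\zeta$, an inverse polynomial $\zeta$ makes this at most $\epsilon/2$. The $\ell_1$ error is then at most $\epsilon$.

Solving (4) means solving a linear system that involves only the $\Lambda_h$ and the weights already computed. Rounding the estimates and the conditional laws keeps all bit lengths polynomial. The error made in computing square roots is absorbed in step 2. ∎

### 4.2. The Learning Algorithm

We now alternate Propositions 2 and 1. Spanning lists for the levels before $h$ give a predictor at level $h$, and that predictor gives a spanning list at level $h$. The last step follows Glaude & Pietquin (2016): prefixes become states, and transitions are fitted by non-negative regression. For later use, we allow the algorithm to learn only the first $T\le L$ symbols.

> **Algorithm 2**
>
> **Input:** samples, $T,\mu,\theta,\epsilon,\delta$.
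>
> 1. For $h=1,\dots,T-1$:
>    - Draw words, and let $S_h$ be the set of nonempty prefixes of their parts $x_{h+1:L}$.
>    - For each $v\in S_h$, let $\chi=\mathbf 1\{x_{h+1:L}\text{ begins with }v\}$. Run Algorithm 1 on the words $x_1\cdots x_{h-1}(x_h,\chi)$ with accuracy $\epsilon_1=\mu\theta/(256|S_h|)$.
>    - From its output $\omega$, set $F_v(u)=\omega(u,1)/(\omega(u,0)+\omega(u,1))$.
>    - Draw a fresh set $W_h$ of prefixes of length $h$. Define $\psi^h$ by (2), with $F=(F_v)_{v\in S_h}$, and add the constant function.
> 2. For $h=1,\dots,T$, run Algorithm 1 on $x_{1:h}$ with accuracy $\xi$, obtaining $\omega_h$.
> 3. Draw fresh sets of prefixes $U_1,\dots,U_{T-1}$. Use them as states, and fit the transitions by the linear programs described below.

**Theorem 3.** *Let $p$ be realized by a levelled PFA of length $L$, and let $T\le L$. Suppose that each of the levels $1,\dots,T-1$ satisfies (C) or (M) with parameters $\mu,\theta$. Algorithm 2 uses time and independent samples polynomial in*
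$$L,\quad|\Sigma|,\quad1/\mu,\quad1/\theta,\quad1/\epsilon,\quad1/\delta .$$
*With probability $1-\delta$, it returns a PFA whose distribution $\hat p$ satisfies*
$$\sum_{u\in\Sigma^T}|\hat p(u)-\bar p(u)|\le\epsilon .$$
*For $T=L$, this is $\|\hat p-p\|_1\le\epsilon$. If all these levels satisfy (C), a pruning step ensures that the output has no more states than the target.*

*Proof.* We use polynomially many events, and give each an equal share of the failure probability $\delta$.

*Step 1.* For each state and each length, at most $1/\mu$ words $v$ satisfy $\bar p_q(v)\ge\mu$. So at most $L/(\mu\theta)$ words must be included in $S_h$. Each appears in a sample with probability at least $\mu\theta$, and polynomially many samples collect them all.

Assume that $\psi^1,\dots,\psi^{h-1}$ are $4/\theta^2$-spanning. The word $x_1\cdots x_{h-1}(x_h,\chi)$ is generated by a levelled PFA of length $h$ with the same levels $0,\dots,h-1$ as the target. Hence Proposition 2 applies. If $P$ is the law of this word, then
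$$\bar p(u)\big(\bar p_u(v)-F_v(u)\big)=(1-F_v(u))\,(P-\omega)(u,1)-F_v(u)\,(P-\omega)(u,0).$$
Summing absolute values gives $\mathbb E|F_v(u)-\bar p_u(v)|\le\epsilon_1$. By Markov's inequality, the inaccurate prefixes have probability at most $32|S_h|\epsilon_1/\mu=\theta/8$.

A fresh prefix is then accurate and identifies a given state with probability at least $7\theta/8$. A set $W_h$ of polynomial size contains such a prefix for every state. By Proposition 1, $\psi^h$ is $4/\theta^2$-spanning, which closes the induction. The bounds on the spanning constant and on the list size are the same at every level. Evaluating $\psi^h$ does not call the earlier lists, by Proposition 2. So the total cost is polynomial.

*Step 2.* From now on, $p_u$ and $p_q$ denote the laws of continuations up to position $T$. Put $\kappa=\epsilon/(11|\Sigma|T)$, $\omega=\omega_T$ and $\omega_0=1$. Let $U_0$ consist of the empty prefix. Let $U_T$ consist of one terminal state, whose continuation is known to be empty. For $1\le h<T$, take $U_h$ large enough to contain an identifying prefix for every state of $Q_h$.

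For $u\in\Sigma^h$ with $h<T$, define $\tilde p_u(v)=\omega(uv)/\omega_h(u)$ and
$$d(u)=|\omega_h(u)-\bar p(u)|+\sum_{v\in\Sigma^{T-h}}|\omega(uv)-\bar p(uv)| .$$
Then $\|\tilde p_u-p_u\|_1\le d(u)/\omega_h(u)$, which is at most $\kappa$ when $d(u)\le\kappa\,\bar p(u)/2$. Since $\sum_ud(u)\le2\xi$, a random prefix violates this last condition with probability at most $4\xi/\kappa$. An inverse polynomial $\xi\le\kappa\theta$ therefore ensures that $\|\tilde p_u-p_u\|_1\le\kappa$ for all the chosen prefixes.

*Step 3.* Fix $u\in U_{h-1}$. For a probability vector $a$ on $\Sigma\times U_h$, let
$$\Phi_u(a)=\sum_o\Big\|p_u(o\,\cdot)-\sum_{u'\in U_h}a_{o,u'}\,p_{u'}\Big\|_1 .$$
Its minimum is zero, because $p_u(o\,\cdot)=\sum_q(b_u^\top A_o)(q)\,p_q$ and each $p_q$ equals some $p_{u'}$.

Let $P(v)=\Pr(x_{h+1:T}=v)$. Each function $g$ among the $p_u(o\,\cdot)$ and $p_{u'}$ satisfies $g(v)\le P(v)/\theta$. For $h<T$ this follows from $\pi\ge\theta$, and for $h=T$ it is trivial. Replace $g$ by $\hat g(v)=\min(\tilde g(v),\omega(v)/\theta)$, where $\tilde g$ is its estimate from Step 2. Then $\|\hat g-g\|_1\le\kappa+\xi/\theta\le2\kappa$, so $\Phi_u$ changes by at most $4\kappa|\Sigma|$.

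The modified objective is an expectation over $v\sim\omega$. Its integrand is computable, bounded by $(|\Sigma|+1)/\theta$, and $1/\theta$-Lipschitz in $a$ for the $\ell_1$ norm. By Hoeffding's inequality on a net, polynomially many draws approximate it uniformly within $\kappa$. Minimizing the empirical average is a linear program. Its solution $\hat a$ satisfies
$$\Phi_u(\hat a)\le\min_a\Phi_u(a)+10\kappa|\Sigma| .\tag{8}$$

Use $\hat a$ as the transition weights of $u$. This defines a PFA. Let $e_h$ be the largest $\ell_1$ distance, over $u\in U_h$, between $p_u$ and the law generated from state $u$. The weights are non-negative and sum to one, so $e_{h-1}\le e_h+\max_u\Phi_u(\hat a)$. Since $e_T=0$, we obtain $e_0\le\epsilon$. By (8), this conclusion still holds if we only have $\min_a\Phi_u(a)\le\kappa$.

*Pruning under (C).* We use the vertex test of Arora et al. (2012). Put $\eta=\kappa\mu^2/40$. Recompute $F$ with a smaller inverse polynomial error, so that $\|F(u)-z_u\|_\infty\le\eta$ on $U_h$. Call $u'\in U_h$ *far* from $u$ if $\|F(u')-F(u)\|_\infty>7\eta/\mu$. Keep $u$ if $F(u)$ is at $\ell_\infty$ distance more than $2\eta$ from the convex hull of the $F(u')$ with $u'$ far from $u$.

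Suppose that $u$ identifies $q$. Every $u'$ far from $u$ has $1-b_{u'}(q)\ge\|z_{u'}-z_q\|_\infty>5\eta/\mu$. By (C), every mixture of these $z_{u'}$ is at distance more than $5\eta$ from $z_q$. So $u$ is kept. Conversely, if $u$ is far from all the identifying prefixes of $U_h$, then $F(u)$ is within $2\eta$ of their hull, and $u$ is discarded.

Thus every kept $u$ satisfies $\|F(u)-z_q\|_\infty\le8\eta/\mu<\mu/4$ for some $q$. Grouping the kept prefixes at distance $\mu/2$ gives exactly one group per state. Retain one prefix $u$ from each group. By (1), it satisfies $\|p_u-p_q\|_1\le18\eta/\mu^2\le\kappa$. With these smaller sets $U_h$, we have $\min_a\Phi_u(a)\le\kappa$, as required. ∎

### 4.3. Automata with Cycles

The result extends to automata with cycles whose states are identified as soon as they can be reached. The *depth* of a state is the length of a shortest prefix after which it has positive probability. We append an end marker to every word when computing prefix distances.

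**Corollary 4.** *Let $p$ be realized by a PFA. Suppose that each state is at prefix distance at least $\mu$ from every mixture of the others, as witnessed by prefixes of length at most $\ell$. Suppose that each state is identified with probability at least $\theta$ by the prefixes whose length is its depth. Then, in time polynomial in $t,\ell,|\Sigma|,1/\mu,1/\theta,1/\epsilon,1/\delta$, one can find with probability $1-\delta$ a PFA such that $\sum_{u\in\Sigma^{\le t}}|\hat p(u)-p(u)|\le\epsilon$.*

*Proof.* Let $T=t+2$, and introduce four letters `wait`, `go`, `quit` and `pad`. Draw $j$ uniformly from $\{0,\dots,T-1\}$ and write `wait` $j$ times. With probability $1/2$, write `go`, a sample of $p$ and the end marker. Otherwise write `quit`. Pad or cut the result to length $T+\ell$.

A levelled PFA generates this word. For $1\le h<T$, its level $h$ contains a waiting state, a padding state, and the original states of depth at most $h-1$. Each is identified with probability at least $\theta/(2T)$.

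Only the two new states emit one of the four new letters next. Each of them is at distance at least $1/3$ from the mixtures of the other states. An original state is at distance at least $\max(\lambda/4,\mu-\lambda)\ge\mu/5$ from any mixture of the others that puts weight $\lambda$ on the new states. So (C) holds.

Apply Theorem 3 with accuracy $\epsilon/(4T)$. Condition the output on the first letter being `go`, an event of true probability $1/(2T)$. The error becomes at most $\epsilon$. Finally, make the automaton stop at the first subsequent letter outside $\Sigma$. ∎

We now compare with the bound of Glaude & Pietquin (2016). On a levelled target, their hypotheses imply (C). One can take $\mu=\sigma_d/\sqrt{|\mathcal S|}$, where $\sigma_d$ is their singular value and $\mathcal S$ their suffix set. One can take for $\theta$ the probability of their rarest basis prefix. The example of Section 3 shows that the converse fails by an exponential factor in both quantities. Their algorithm is much simpler, and it also covers automata with cycles that Corollary 4 does not.

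## 5. Hardness Results

In this section, a learner may output any function $\hat p$ that can be evaluated in polynomial time. This includes automata with negative weights. We may assume that the secret has $s_1=1$: prepend a uniform bit to each parity sample and add it to the label.

Both reductions end with the argument of Kearns et al. (1994). Suppose that, on a set of words of probability $\alpha$, the last symbol gives a noisy parity of uniform bits. Predict the parity by the value that $\hat p$ favours. If the $\ell_1$ error is $\epsilon$, this prediction is wrong on at most a fraction $2\epsilon/\alpha$ of the inputs. If $\epsilon\le\alpha/25$, we recover each $s_j$ by majority vote, comparing predictions on random pairs of inputs that differ in one bit.

### 5.1. Pairwise Distinguishability Is Not Enough

**Theorem 5.** *Consider levelled PRFA whose states within each level are pairwise at prefix distance at least $\mu$, and which satisfy $\iota(q)\ge\theta$ for all $q$. Under the LPN assumption, they cannot be learnt in time polynomial in $L,|\Sigma|,1/\mu,1/\theta$, even for $\epsilon=\delta=1/100$.*

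*Proof.* Let $r=\lceil\log_2k\rceil$. Assign to the elements $g\in\mathbb F_2^r$ the distinct offsets $\Delta_g\in\{j/(4r2^r):1\le j\le2^r\}$.

*Construction.* Each level $1,\dots,k$ has *live* states $(g,+)$ and $(g,-)$, with values $1/2\pm\Delta_g$. It also has two *dead* states, with values $0$ and $1$. With probability $1/(2k)$, each of these states emits a *probe*: a marked bit whose mean is the value of the state. Padding states then complete the word to length $k+1$. The initial state is live with $g=0$, and it never probes.

In the absence of a probe, the transition into level $i\le k$ emits a uniform vector $w_i\in\mathbb F_2^r$. With probability $k^{-2}$, it also emits a *tag* naming a uniformly chosen live or dead state of level $i$. If the current state is live with register $g$, put $g'=g+s_iw_i$. The next state is chosen as follows.

- With no tag, a live state moves to $(g',\pm)$ with a uniform sign. A dead state moves to a uniform dead state.
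- With a tag naming a dead state, the run moves to that state.
- With a tag naming a live state $(g^\circ,\sigma)$ of value $\nu$, a live state moves to $(g',\sigma)$ with probability $\rho=1-\operatorname{dist}(g',g^\circ)/r$, where $\operatorname{dist}$ is the Hamming distance. Otherwise, and always from a dead state, the run moves to a random dead state. Its law is chosen so that the next value has overall mean $\nu$.

The last choice is possible. If $\rho=1$, the next value is $\nu$. If $\rho<1$ and $(g',\sigma)$ has value $\nu'$, the dead state must have mean $\nu+\rho(\nu-\nu')/(1-\rho)$. This lies in $[0,1]$, because $\nu\in[1/4,3/4]$, $|\nu-\nu'|\le1/(4r)$ and $1-\rho\ge1/r$.

Finally, a state of level $k$ that does not probe emits a *label*. The label is $\sum_ag_a+e$ from a live state, where $e$ is a noise bit. It is uniform from a dead state.

*Parameters.* The alphabet has size $O(k^2)$, and the probes give $\mu\ge1/(8kr2^r)$. Until a tag or a probe occurs, the register at level $i$ is $g_i=\sum_{j\le i}s_jw_j$. It is uniform and determined by the prefix. The state $(g^\circ,\sigma)$ is identified if the first tag names it and $g_i=g^\circ$. This has probability $\Omega(k^{-4})$. Dead states are identified by their tags, and padding states by a probe. Thus $\theta=\Omega(k^{-4})$.

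*Simulation.* The laws of the vectors, the tags and the probe time do not depend on $s$. Given these, the mean of a probe depends only on the preceding tag, or on its absence. So words containing a probe can be generated without $s$. The same holds for words with a dead tag, whose label is uniform.

Given the vectors and tags of any other word, the run stays live with probability $\prod_i\rho_i$, the product being over the tagged positions. For each such position, let $\beta_i=0$ with probability $1/2$. Otherwise let $\beta_i=g_{i,a}+g^\circ_{i,a}$ for a uniformly chosen coordinate $a$. Then $\mathbb E(-1)^{\beta_i}=\rho_i$. The label therefore has the same conditional law as
$$\sum_ag_{k,a}+\sum_i\beta_i+e=\langle s,z\rangle+c+e,\qquad z_j=\sum_am_{j,a}w_{j,a}.$$
The bits $c$ and $m_{j,a}$ depend only on the tags and the chosen coordinates.

If there are fewer than $r$ tags, some coordinate $a$ is never chosen, so $m_{j,a}=1$ for all $j$. Take a noisy parity sample with input $z$. Draw the other coordinates of the $w_j$ uniformly, solve for the $w_{j,a}$, and add $c$ to the label. This reproduces the conditional law exactly. Absorbing a linear function of the secret into the input in this way is the device of Applebaum et al. (2009).

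There are $r$ or more tags with probability at most $k^{-r}$. Hence polynomially many words can be simulated with total variation error $o(1)$. The words with neither a tag nor a probe have probability at least $1/4$. Their label is $\sum_{j,a}s_jw_{j,a}+e$, so a polynomial-time learner would recover $s$. ∎

### 5.2. Late Identification Is Not Enough

**Theorem 6.** *Under the LPN assumption, Corollary 4 fails if each state is only required to be identified with probability $\theta$ by the prefixes of some length at most $t$. This holds even for $\ell=1$, and even if the running time may also be polynomial in the number of states and the expected word length.*

*Proof.* We modify the example of Section 3. There is one terminal state, and there are states $(i,b,c)$ for $0\le i<k$ and $b,c\in\mathbb F_2$. The run starts in $(0,0,c)$, with $c$ uniform.

With probability $1/(2k)$, the state $(i,b,c)$ emits a probe $(i,j,\,c+jb+e)$, with $j$ uniform, and moves to the terminal state. Otherwise it emits a uniform bit $w$, together with $c$ if $i=k-1$. It then moves to $(i+1\bmod k,\ b+s_{i+1}w,\ c)$.

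As in the example, the probes give convex separation $\mu=1/(16k)$. After one full pass, the prefix determines the state. Each $(i,b,c)$ is thus identified at time $k+i<2k$ with probability at least $1/16$. The terminal state is identified at time $1$ with probability $1/(2k)$. The expected length is $2k$.

A word contains exactly one probe. During the first pass, its last bit is uniform and independent of the rest of the word, because $c$ is still hidden. After the first pass, that bit is either $c+e$ or $c+\langle s,z\rangle+e$. Here $z$ is the sum of the bit vectors of all passes, the last one being padded with zeros. We simulate the second case from a noisy parity sample, by drawing the later passes and solving for the first. So the distribution can be simulated exactly.

Take $t=2k$. The words made of one full pass followed by a probe with $j=1$ have probability at least $1/(8k)$. Learning with $\epsilon=1/(200k)$ would therefore recover $s$. ∎

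## 6. Discussion

For deterministic automata, distinguishability gives learnability both with and without cycles. Under the LPN assumption, Theorems 3 and 6 show that residual automata behave differently. In a levelled automaton, the prefixes that identify a state pass only through earlier levels, where spanning events are already available. With cycles, recognizing those prefixes may require the very transitions that they should help to learn.

Exact identification is needed only to output a PFA. Proposition 1 holds, with the same proof and constants, if "identifies" means $b_u(q)\ge1-\mu/32$ and $\iota(q)$ is the probability of being in $q$ after such a prefix. Steps 1 and 2 of Algorithm 2 then return a distribution $\omega_T$ that can be sampled and evaluated, to any accuracy. This covers levelled targets that satisfy (C) or (M) in the relaxed sense without being residual.

Our results have three limitations. The polynomials have large degree, and we make no practical claim for the algorithm. On deterministic targets, the theorem of Ron et al. (1998) remains stronger, since it needs no lower bound on the probabilities of the states and controls relative entropy. Finally, we do not show that the fraction one half in (M) is optimal. In Theorem 5, the fraction of identified visits to a live state is only inverse polynomial.

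## 7. Conclusions

Levelled PRFA are PAC learnable in time polynomial in their length, their alphabet size, and the inverses of their convex separation and total identification probability. No basis, frequent prefix or rank condition is needed, and the output is a PFA with no more states than the target. Under the LPN assumption, the result fails if convex separation is weakened to pairwise separation, or if arbitrary cycles are allowed. Majority identification restores polynomial-time learning in the first case, and early identification restores it in the second. It remains open whether any constant fraction of identified visits can replace the majority.
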